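# On Sharp Finite-Sample Bounds for the Power of the Benjamini–Hochberg Procedure under Independence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Planning a study around the Benjamini–Hochberg procedure requires a guarantee on its power, that is, on the proportion of false null hypotheses it rejects. We consider independent $p$-values that are uniform under the null and have a common continuous distribution under the alternative. We prove that the power falls below a given level with probability at most $\Phi(-\rho)+\frac14e^{-\rho^2/2}$, where $\rho^2/2>0$ is a relative entropy cost. The inequality holds for every number of tests and needs no assumption on the shape of the alternative. Its right-hand side cannot be lowered for any $\rho$. Under a monotonicity condition weaker than that of Palejev and Savov, we also obtain a bound for upward deviations that is optimal within a factor of four. Both exponents are asymptotically exact when the alternative has mass above the nominal level.

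**Keywords:** multiple testing; Benjamini–Hochberg procedure; power; relative entropy; finite-sample inequalities

## 1. Introduction

Genomic and imaging studies routinely test thousands of hypotheses at once, and the usual correction for multiplicity is the procedure of Benjamini and Hochberg [1]. Applied to $m$ $p$-values at level $\alpha$, it finds the largest $j$ for which at least $j$ of them do not exceed $\alpha j/m$, and rejects those. The proportion of false null hypotheses that it rejects, called the power, is random. Whoever designs the study needs the probability that this proportion reaches a target.

The limit of the power is known [2,3], and so are the asymptotic fluctuations of the procedure [4–6]. These results give no guarantee for a particular $m$. Such a guarantee was obtained by Palejev and Savov ([7], Theorems 3 and 4), under a shape condition **(M)** on the distribution function $G$ of the alternative $p$-values. They bound the probability that the power leaves an interval around its limit by a sum of six exponentially small terms. The terms come from separate estimates of the empirical distribution functions and depend on auxiliary parameters. The loss can be large: in one of their examples, an event of simulated probability $0.972$ receives the lower bound $0$.

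In this work we determine the best bound that can be expressed through the entropy cost of the deviation. Let $S_m$ be the number of true discoveries. Let $\rho^2/2>0$ be the least relative entropy needed to deform the model so that its population version makes at most $k$ true discoveries, with a slack of two $p$-values in the rejection rule. Theorem 2 states that, for independent $p$-values and every continuous $G$,

$$
\mathbb P(S_m<k)\le \Psi(\rho):=\Phi(-\rho)+\tfrac14e^{-\rho^2/2},
\tag{1}
$$

where $\Phi$ is the standard normal distribution function. Condition **(M)**, the auxiliary parameters and the prefactors depending on $m$ all disappear. Moreover, for every $\rho>0$, the number $\Psi(\rho)$ is exactly the supremum of the left-hand side over all models with cost at least $\rho^2/2$ (Theorem 4). In the example above, (1) gives the guarantee $0.924$.

Upward deviations behave differently. If $G(t)/t$ is non-increasing on $(0,\alpha]$, which is part of **(M)**, they satisfy an exponential bound with prefactor one (Theorem 3), and this is optimal within a factor of four. With no shape condition, their cost alone gives no nontrivial bound (Theorem 4). For fixed $G$ with $G(\alpha)<1$, the exponents in Theorems 2 and 3 are the true rates of decay (Proposition 2). Finally, a form of (1) with a smaller exponent holds for unequal alternatives and for arbitrary dependence within independent blocks, provided that no block mixes true and false nulls (Theorem 5).

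## 2. Main Results and Their Proofs

### 2.1. Notation and the Exponents

Let $m=m_0+m_1$, $\gamma=m_0/m\in(0,1)$, $\alpha\in(0,1)$ and $b=m/\alpha$. Except in Section 2.7, the $p$-values $X_1,\dots,X_m$ are independent. The first $m_0$ have the uniform cumulative distribution function (c.d.f.) $F$ on $[0,1]$. The others have a continuous c.d.f. $G$ with $G(0)=0$ and $G(1)=1$.

Let $N_0(t)$ and $N_1(t)$ count the $p$-values of the two groups in $[0,t]$, and put $N=N_0+N_1$. The number of rejections, the threshold and the number of true discoveries are

$$
R_m=\max\{0\le j\le m:N(j/b)\ge j\},\qquad \tau=R_m/b,\qquad S_m=N_1(\tau).
$$

The power is $S_m/m_1$. If $N(u)=j\ge bu$, then $N(j/b)\ge j$, and so $u\le j/b\le\tau$. Hence $\tau=\max\{u\ge 0:N(u)\ge bu\}$ and $N(\tau)=b\tau$. Writing $Y_1\le\dots\le Y_{m_1}$ for the ordered alternative $p$-values, we obtain

$$
\{S_m<k\}=\{N(u)<bu\text{ for all }u\ge Y_k\}.
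\tag{2}
$$

We identify laws with their c.d.f.s and write $D(\cdot\|\cdot)$ for relative entropy. For $x\in\mathbb R$ and $p\in[0,1]$ let

$$
d_\pm(x,p)=\sup_{\pm\theta\ge0}\{\theta x-\ln(1-p+pe^\theta)\}.
$$

This is zero when $\pm(x-p)\le0$. Otherwise it equals $x\ln\frac xp+(1-x)\ln\frac{1-x}{1-p}$ for $x\in[0,1]$, and $\infty$ for $x\notin[0,1]$. Both functions are jointly convex and lower semicontinuous. The function $d_-$ is non-increasing in $x$ and non-decreasing in $p$, and the reverse holds for $d_+$.

For $l\in(0,1)$ and $\delta\ge0$, our main exponent is

$$
I(l,\delta)=\inf\{\gamma D(A\|F)+(1-\gamma)D(B\|G)\}.
\tag{3}
$$

The infimum runs over c.d.f.s $A,B$ on $[0,1]$ and points $t\in[0,1]$ such that

$$
B(t)\le l,\qquad \gamma A(u)+(1-\gamma)B(u)\le \frac u\alpha+\delta\quad\text{for all }u\in[t,1].
\tag{4}
$$

We also use two exponents that require only a scalar minimization. For real $l$ let

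$$
J_\pm(l,\delta)=\inf_{0\le t\le1}\left\{(1-\gamma)\,d_\pm\big(l,G(t)\big)+\gamma\, d_\pm\!\left(\frac{t/\alpha-(1-\gamma)l\mp\delta}{\gamma},\,t\right)\right\}.
\tag{5}
$$

We have

$$
I(l,\delta)\ge J_-(l,\delta).
\tag{6}
$$

Indeed, if a triple $(A,B,t)$ in (4) has finite cost, then $B$ is continuous, and we may increase $t$ until $B(t)=l$. Now apply $D(B\|G)\ge d_-(B(t),G(t))$, $D(A\|F)\ge d_-(A(t),t)$ and the constraint at $u=t$.

Finally, let $Z,Z'$ be independent standard normal variables and put

$$
T(x)=\mathbb P(Z_+^2/2\ge x),\qquad T_2(x)=\mathbb P(Z^2/2\ge x)=\min\{1,2T(x)\}.
$$

Thus $T(x)=\Phi(-\sqrt{2x})$ for $x>0$, and $T(x)=1$ for $x\le0$. Since $(Z^2+Z'^2)/2$ is standard exponential, splitting according to the signs of $Z$ and $Z'$ gives, for $\rho>0$,

$$
\mathbb P(Z^2+Z'^2\ge\rho^2)=e^{-\rho^2/2},\qquad \mathbb P\big(Z_+^2+(Z'_+)^2\ge\rho^2\big)=\Psi(\rho).
\tag{7}
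$$

### 2.2. General Inequalities

We use the inequalities of Alfers and Dinges [8] in the form proved by Zubkov and Serov [9]. If $W$ is binomial with parameters $n,p$ and $j$ is an integer, then

$$
\mathbb P(W\le j-1)\le T\big(nd_-(j/n,p)\big),\qquad \mathbb P(W\ge j+1)\le T\big(nd_+(j/n,p)\big).
\tag{8}
$$

The event (2) constrains many counts at once, so we also need the following estimate.

**Proposition 1.** *Let $\xi_1,\dots,\xi_n$ be independent with laws $P_1,\dots,P_n$ on $[0,1]$, and let $N'(u)=\#\{i:\xi_i\le u\}$. Given finitely many pairs $(u_j,\beta_j)$, put*

$$
K=\inf\Big\{\sum_iD(Q_i\|P_i):\ \sum_iQ_i([0,u_j])\le\beta_j+2\text{ for all }j\Big\}.
$$

*Then $\mathbb P(N'(u_j)\le\beta_j\text{ for all }j)\le T(K)$.*

**Remark 1.** Bounds of the form $e^{-K}$ for convex sets of empirical measures are classical; see Csiszár [10]. We combine the usual separation argument with the Gaussian tail estimate of Appendix A. The gain from $e^{-K}$ to $T(K)$ is what keeps the prefactor in (1) bounded.

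**Proof of Proposition 1.** We may assume $K>0$. Fix $0<\kappa<K$. The vectors $\big(\sum_iQ_i([0,u_j])\big)_j$ with $\sum_iD(Q_i\|P_i)\le\kappa$ form a nonempty convex set. It is disjoint from the orthant $\{y:y_j\le\beta_j+2\text{ for all }j\}$.

Separating the two sets gives weights $\lambda_j\ge0$, with $\sum_j\lambda_j=1$, that have the following property. If

$$
W=\sum_j\lambda_jN'(u_j),\qquad x=\sum_j\lambda_j\beta_j+2,
$$

then $W$ has mean at least $x$ under every product law of relative entropy at most $\kappa$. In particular, $\mathbb EW\ge x$. The variable $W$ is a sum of independent $[0,1]$-valued terms, and our event implies $W\le x-2$.

If $\mathbb P(W\le x-2)=0$, we are done. Otherwise $\operatorname{ess\,inf}W<x\le\mathbb EW$, so the strictly convex function $\Lambda(\theta)=\ln\mathbb Ee^{\theta W}$ satisfies $\Lambda'(\theta_0)=x$ for some $\theta_0\le0$. For $\theta<\theta_0$, the law with density $e^{\theta W-\Lambda(\theta)}$ is a product law under which $W$ has mean less than $x$. Its relative entropy $\theta\Lambda'(\theta)-\Lambda(\theta)$ therefore exceeds $\kappa$.

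Letting $\theta\uparrow\theta_0$ gives $\theta_0x-\Lambda(\theta_0)\ge\kappa$. By Proposition A1, $\mathbb P(W\le x-2)\le T(\kappa)$. It remains to let $\kappa\uparrow K$. $\square$

The next lemma replaces a union bound over the possible thresholds.

**Lemma 1.** *Let $\zeta,\zeta'$ be independent copies of a nonnegative random variable, let $T_\zeta(x)=\mathbb P(\zeta\ge x)$, and let $0\le c<\infty$. Let $Y$ take values in a Borel set $\mathcal T\subset[0,\infty]$, and let $h:\mathcal T\to[0,1]$ and $L:\mathcal T\to[0,\infty]$ be measurable. Suppose that*

*(a) either $\mathbb P(Y\ge t)\le T_\zeta(L(t))$ for all $t\in\mathcal T$, or $\mathbb P(Y\le t)\le T_\zeta(L(t))$ for all $t\in\mathcal T$;*

*(b) $h(t)\le T_\zeta(c-L(t))$ for all $t\in\mathcal T$.*

*Then $\mathbb Eh(Y)\le\mathbb P(\zeta+\zeta'\ge c)$.*

**Proof.** Consider the first case of (a); the second is symmetric. The event $\{L(Y)\ge x\}$ lies in the union of the events $\{Y\ge t\}$ over those $t$ with $L(t)\ge x$. This union can be written as an increasing countable union, and each member has probability at most $T_\zeta(x)$. Hence $L(Y)$ is stochastically dominated by $\zeta'$. As $x\mapsto T_\zeta(c-x)$ is non-decreasing, (b) gives

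$$
\mathbb Eh(Y)\le\mathbb ET_\zeta(c-\zeta')=\mathbb P(\zeta+\zeta'\ge c).\qquad\square
$$

### 2.3. A Weaker Form of Condition (M)

Condition **(M)** of [7] requires $G(t)/t$ to be decreasing on $(0,\alpha]$ and to tend to infinity at zero. We need less than this, and only for upward deviations.

**Definition 1.** *Condition **(M′)** holds if $G(t)/t$ is non-increasing on $(0,\alpha]$.*

Under this condition there is a maximal inequality of Lévy type.

**Lemma 2.** *Assume **(M′)**, and let $N'$ be one of $N_0,N_1,N$. For $t\in(0,\alpha]$ and $x>0$,*

$$
\mathbb P\Big(\max_{t\le u\le\alpha}\frac tuN'(u)\ge x\Big)\le2\,\mathbb P\big(N'(t)\ge\lfloor x\rfloor\big).
$$

**Proof.** For integers $j\ge x$ put $u_j=\min\{jt/x,\alpha\}\in[t,\alpha]$. If $N'(u)=j\ge xu/t$ for some $u\in[t,\alpha]$, then $j\ge x$ and $u\le u_j$, so $N'(u_j)\ge j$. The event on the left is thus covered by the disjoint events $E_j$ that $j$ is the largest integer with $j\ge x$ and $N'(u_j)\ge j$.

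The event $E_j$ is determined by the variables $\max\{X_i,u_j\}$. Given these, $N'(t)$ is a sum of $N'(u_j)$ independent Bernoulli variables, with success probabilities $t/u_j$ or $G(t)/G(u_j)\ge t/u_j$. On $E_j$ its conditional mean is at least $jt/u_j\ge x$.

If a sum of independent Bernoulli variables has an integer mean, then that mean is a median [11]. By lowering the success probabilities until the mean is $\lfloor x\rfloor$, we conclude that $\mathbb P(E_j,\,N'(t)\ge\lfloor x\rfloor)\ge\frac12\mathbb P(E_j)$. Summing over $j$ finishes the proof. $\square$

### 2.4. Bounds on the Distribution of $R_m$

The counterpart of Theorems 1 and 2 of [7] now follows quickly.

**Theorem 1.** *Let $1\le k\le m$. For every continuous $G$ we have $\mathbb P(R_m<k)\le T(K_k)$, where*

$$
K_k=\inf\{m_0D(A\|F)+m_1D(B\|G):\ m_0A(j/b)+m_1B(j/b)\le j+1\text{ for }k\le j\le m\}.
$$

*Under **(M′)** we also have*

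$$
\mathbb P(N(k/b)\ge k)\le\mathbb P(R_m\ge k)\le2\,\mathbb P(N(k/b)\ge k).
$$

**Proof.** The event $\{R_m<k\}$ says that $N(j/b)\le j-1$ for $k\le j\le m$, so Proposition 1 applies. Averaging the laws $Q_i$ within each of the two groups preserves the constraints and, by convexity, does not increase the entropy. This gives the first claim. The second follows from the definition of $R_m$ and from Lemma 2 with $t=k/b$ and $x=k$. $\square$

### 2.5. Finite-Sample Bounds for the Power

The following is our main result.

**Theorem 2.** *Let $G$ be any continuous c.d.f. on $[0,1]$, and let $1\le k<m_1$ be an integer. If $\rho>0$ and $\rho^2\le2mI(k/m_1,2/m)$, then*

$$
\mathbb P(S_m<k)\le\Phi(-\rho)+\tfrac14e^{-\rho^2/2}\le\tfrac34e^{-\rho^2/2}.
\tag{9}
$$

**Remark 2.** By (6), the theorem remains true with the explicit exponent $J_-$ in place of $I$.

**Remark 3.** Unlike $\{R_m<k\}$, the event $\{S_m<k\}$ is not a convex condition on the two empirical measures, so Proposition 1 does not apply to it directly. It becomes convex once $Y_k$ is fixed. Integrating over this one variable produces the second term of $\Psi$.

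**Proof of Theorem 2.** Put $l=k/m_1$, $c=\rho^2/2$ and $\mathcal T=\{t:0<G(t)<1\}$. Then $Y_k\in\mathcal T$ almost surely. For $t\in\mathcal T$ let $L(t)=m_1d_-(l,G(t))$. By continuity of $G$ and (8),

$$
\mathbb P(Y_k\ge t)=\mathbb P(N_1(t)\le k-1)\le T(L(t)).
\tag{10}
$$

Let $G_t$ be the law $G$ conditioned on $(t,1]$. Given $Y_k=t$, the larger alternative $p$-values are distributed as an ordered sample of size $m_1-k$ from $G_t$, independent of the null $p$-values. Let $\widetilde N_t$ be the counting function of such a sample. By (2), $\mathbb P(S_m<k)=\mathbb Eh(Y_k)$, where

$$
h(t)=\mathbb P\big(k+N_0(u)+\widetilde N_t(u)<bu\text{ for all }u\ge t\big).
$$

The function $h$ is non-decreasing, because $G_t$ increases stochastically with $t$ while the range of $u$ shrinks. We claim that

$$
h(t)\le T(c-L(t)),\qquad t\in\mathcal T.
\tag{11}
$$

Suppose first that $G(t)\ge l$. The event defining $h(t)$ implies

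$$
N_0(j/b)+\widetilde N_t(j/b)\le j-1-k\qquad\text{for all integers }j\in[bt,m].
$$

Proposition 1 and averaging within the two groups give $h(t)\le T(K(t))$. Here $K(t)$ is the infimum of $m_0D(A\|F)+(m_1-k)D(B'\|G_t)$ subject to

$$
k+m_0A(j/b)+(m_1-k)B'(j/b)\le j+1\qquad\text{for all integers }j\in[bt,m].
\tag{12}
$$

Take a pair $(A,B')$ of finite cost that satisfies (12). Then $B'(t)=0$. Define

$$
B(u)=l\,\frac{G(\min\{u,t\})}{G(t)}+(1-l)B'(u),
$$

so that $B(t)=l$. For $u\in[t,\alpha]$, condition (12) with $j=\lceil bu\rceil$ gives $m_0A(u)+m_1B(u)\le bu+2$. For $u>\alpha$ the same inequality holds because $bu>m$. Hence $(A,B,t)$ satisfies (4) with $\delta=2/m$.

The chain rule for relative entropy gives

$$
m_1D(B\|G)=L(t)+(m_1-k)D(B'\|G_t).
$$

Therefore $K(t)+L(t)\ge mI(l,2/m)\ge c$, which proves (11) in this case.

If $G(t)<l$, choose $t'>t$ with $G(t')=l$. Then $L(t)=L(t')=0$, and $h(t)\le h(t')\le T(c)$. So (11) holds in this case too.

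By (10) and (11), Lemma 1 applies with $\zeta=Z_+^2/2$, and (7) gives the first inequality in (9). The second follows from $\Phi(-\rho)\le\frac12e^{-\rho^2/2}$. $\square$

We turn to upward deviations, which lead to a two-sided statement like Theorem 3 of [7].

**Theorem 3.** *Assume **(M′)**. For every integer $1\le k<m_1$,*

$$
\mathbb P(S_m>k)\le e^{-mJ_+(k/m_1,\,3/m)}.
\tag{13}
$$

*Consequently, for integers $1\le k_1\le k_2<m_1$ and any $\rho>0$ with $\rho^2\le2mI(k_1/m_1,2/m)$,*

$$
\mathbb P\Big(\frac{k_1}{m_1}\le\frac{S_m}{m_1}\le\frac{k_2}{m_1}\Big)\ge1-\Psi(\rho)-e^{-mJ_+(k_2/m_1,\,3/m)}.
\tag{14}
$$

**Proof.** Put $n=k+1$ and $M_i(t)=\max_{t\le u\le\alpha}tN_i(u)/u$. Define

$$
Y=\min\{nY_j/j:\ j\ge n,\ Y_j\le\alpha\},
$$

with $\min\emptyset=\infty$. Almost surely $Y\in(0,\alpha]\cup\{\infty\}$.

If $S_m=s\ge n$, then $Y\le n\tau/s\le\tau\le\alpha$, and so $N_0(\tau)/\tau=b-s/\tau\ge b-n/Y$. Thus $M_0(Y)\ge bY-n$. Since $Y$ is independent of the null $p$-values,

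$$
\mathbb P(S_m>k)\le\mathbb Eh(Y),\qquad h(t)=\mathbb P(M_0(t)\ge bt-n),\quad h(\infty)=0.
$$

For $t\le\alpha$, the event $\{Y\le t\}$ implies $M_1(t)\ge n$. To see this, take $j\ge n$ with $Y_j\le\alpha$ and $nY_j/j\le t$, and use $u=\max\{t,Y_j\}$. Lemma 2 and (8) now give

$$
\mathbb P(Y\le t)\le T_2(L(t)),\qquad L(t)=m_1d_+(k/m_1,G(t)).
$$

Since $\lfloor bt-n\rfloor-1\ge bt-k-3$, they also give

$$
h(t)\le T_2(K(t)),\qquad K(t)=m_0d_+\Big(\frac{bt-k-3}{m_0},t\Big).
$$

The last bound is trivial when $bt\le n$, as then $K(t)=0$.

By (5), $K(t)+L(t)\ge mJ_+(k/m_1,3/m)$. Set $L(\infty)=0$, and apply Lemma 1 with $\zeta=Z^2/2$ and any finite $c\in[0,mJ_+(k/m_1,3/m)]$. By (7), $\mathbb P(S_m>k)\le e^{-c}$. This proves (13), and (14) follows with Theorem 2. $\square$

### 2.6. Optimality of the Bounds

In this subsection $\alpha\in(0,1)$ and a rational $\gamma\in(0,1)$ are fixed, and $m$ runs over the integers for which $\gamma m$ is an integer.

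**Theorem 4.** *Let $\rho>0$. In the following statements the suprema are taken over $m$, $G$ and $k$.*

*(i) The supremum of $\mathbb P(S_m<k)$ subject to $2mI(k/m_1,2/m)\ge\rho^2$ equals $\Psi(\rho)$. It is unchanged if $G$ is required to satisfy **(M)** and $G(\alpha)<1$.*

*(ii) The supremum of $\mathbb P(S_m>k)$ subject to **(M)** and $2mJ_+(k/m_1,3/m)\ge\rho^2$ lies between $\Psi(\rho)$ and $e^{-\rho^2/2}$. In particular, (13) is optimal within a factor of four.*

*(iii) If all continuous $G$ are allowed in (ii), the supremum equals $1$.*

**Remark 4.** In the extremal models, a deviation can be shared between the null and the alternative $p$-values in any proportion at asymptotically the same total cost. In standardized coordinates these possibilities fill a quarter circle.

**Proof of Theorem 4.** The upper bounds in (i) and (ii) are Theorems 2 and 3. We prove the two lower bounds together, with $\varepsilon=-1$ for (i) and $\varepsilon=+1$ for (ii). Fix $r>\rho$ and let $m\to\infty$.

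*The model.* Put

$$
n=\lfloor m^{1/4}\rfloor,\quad k=m_1-n,\quad t_0=\frac{k}{b-m_0},\quad\sigma^2=m_0t_0(1-t_0),\quad y(t)=\varepsilon\,\frac{(b-m_0)(t-t_0)}{\sigma}.
$$

Then $t_0\to\alpha(1-\gamma)/(1-\alpha\gamma)\in(0,\alpha)$, and $\sigma$ is of order $\sqrt m$. Define

$$
z_m(y)=\max\Big\{-\frac{\sqrt n}2,\ \min_{0\le a\le\sqrt n}\big(r\sqrt{1+a^2}-ay\big)\Big\}.
$$

This function is non-increasing and $\sqrt n$-Lipschitz, and it equals $r$ for $y\le0$. By the Cauchy–Schwarz inequality,

$$
\sqrt{r^2-y^2}\le z_m(y)\le r,\qquad0\le y\le r.
\tag{15}
$$

Its pointwise limit is $z(y)=\sqrt{r^2-y_+^2}$ for $y\le r$, and $z(y)=-\infty$ for $y>r$. On $[0,\alpha]$ let

$$
\widetilde G(t)=1-\frac{n+\varepsilon\sqrt n\,z_m(y(t))}{m_1},\qquad G(t)=\min\big\{\widetilde G(t),\sqrt{2t/t_0}\big\},
$$

and extend $G$ linearly on $[\alpha,1]$ so that $G(1)=1$.

For large $m$, the function $\widetilde G$ is non-decreasing, smaller than $1$ and uniformly close to $1$. Its Lipschitz constant is $O(m^{-1/4})$, so $\widetilde G(t)/t$ is strictly decreasing. It follows that $G$ is a continuous c.d.f. satisfying **(M)** and $G(\alpha)<1$, and that $G=\widetilde G$ on $[t_0/2,\alpha]$.

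*The cost.* Let $\Delta=2$ in case (i) and $\Delta=3$ in case (ii). Then $mJ_\varepsilon(k/m_1,\Delta/m)=\inf_t\{L(t)+K(t)\}$, where

$$
L(t)=m_1d_\varepsilon(k/m_1,G(t)),\qquad K(t)=m_0d_\varepsilon\Big(t+\varepsilon\,\frac{\sigma y(t)-\Delta}{m_0},\,t\Big).
$$

Taylor expansion gives, uniformly over those $t$ with $0\le y(t)\le r$,

$$
L(t)=\tfrac12z_m(y(t))^2+o(1),\qquad K(t)=\tfrac12y(t)^2+o(1).
$$

By (15), the sum is at least $r^2/2-o(1)$ in this range. If $y(t)\le0$, monotonicity gives $L(t)\ge L(t_0)=r^2/2+o(1)$. If $y(t)\ge r$, we use that $K$ is convex and nonnegative, with $K(t_0)=0$. Hence $K(t)$ is at least its value at $y=r$, which is $r^2/2+o(1)$. Together with (6), this shows that the cost constraints in (i) and (ii) hold for large $m$.

*The probability.* Let $j=m_1$ in case (i) and $j=k+1$ in case (ii), and put

$$
\tau'=\max\{u\ge 0:j+N_0(u)\ge bu\}.
$$

This is the threshold obtained when $j$ alternative $p$-values are set to zero and the others to one, as in the Dirac–uniform configurations of [12]. It depends only on the null $p$-values. Since $j+N_0(\tau')=b\tau'$,

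$$
\varepsilon\sigma y(\tau')=j-k+N_0(\tau')-m_0\tau'.
$$

The right-hand side is $O_{\mathbb P}(\sqrt m)$, so $\tau'-t_0\to0$ in probability. As $j-k=o(\sigma)$, Donsker's theorem shows that $y(\tau')$ converges in law to $Z$.

In case (i) we have $\tau\le\tau'$, so $m_1-N_1(\tau')>n$ implies $S_m<k$. In case (ii), $m_1-N_1(\tau')<n$ implies $N(\tau')\ge b\tau'$, and hence $S_m>k$.

In each case, the conditional probability of this sufficient event, given $y(\tau')=y$, is non-decreasing in $y$. For fixed $y$ and large $m$, the variable $m_1-N_1(\tau')$ is conditionally binomial with mean $n+\varepsilon\sqrt n\,z_m(y)$. The conditional probability therefore tends to $\Phi(-z(y))$, by the central limit theorem for $y\le r$ and by Chebyshev's inequality for $y>r$. By monotonicity, the convergence is locally uniform away from $y=r$. Thus the probability of the sufficient event tends to

$$
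\mathbb E\Phi(-z(Z))=\mathbb ET\big((r^2-Z_+^2)/2\big)=\Psi(r).
$$

Letting $r\downarrow\rho$ proves (i) and (ii).

*Part (iii).* Fix an integer $k\ge\max\{2,4\rho^2\}$, and put

$$
a=1-\alpha\gamma,\qquad C=3+2\rho,\qquad\mu(x)=(ax-C\sqrt x)_+.
$$

The function $\mu$ is continuous and non-decreasing. Let $G(t)=\min\{\mu(bt)/m_1,1/2\}$ on $[0,\alpha]$, extended linearly so that $G(1)=1$.

Consider the expression minimized in $mJ_+(k/m_1,3/m)$. For large $m$ it is infinite at $t=0$ and for $t>\alpha$. For the other values of $t$, put $x=bt$. The standard bound $d_+(v,p)\ge(v-p)_+^2/(2v)$, valid for $v>0$, shows that the expression is at least

$$
\frac{(k-\mu(x))_+^2}{2k}+\frac{(ax-k-3)_+^2}{2x}.
$$

If $\mu(x)\le k/2$, this is at least $k/8\ge\rho^2/2$. Otherwise $x>k/2\ge1$, both denominators are at most $4x$, and $(k-\mu(x))+(ax-k-3)=C\sqrt x-3$. The sum is then at least $(C\sqrt x-3)^2/(8x)\ge\rho^2/2$. So the cost constraint holds.

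As $m\to\infty$, the processes $N_0(x/b)$ and $N_1(x/b)$ converge in finite-dimensional distributions to independent Poisson processes $\Pi_0$ and $\Pi_1$, with mean functions $\alpha\gamma x$ and $\mu(x)$. For large $x$ their sum has mean $x-C\sqrt x$. By the law of the iterated logarithm, almost surely $\Pi_0(x)+\Pi_1(x)\ge x$ for infinitely many integers $x$. Also $\Pi_1(x)\to\infty$. Hence, with probability tending to one, some integer $x$ satisfies both $N(x/b)\ge x$ and $N_1(x/b)>k$. This implies $S_m>k$. $\square$

Theorem 4 lets $G$ vary with $m$. The standard compactness and change-of-measure arguments behind Sanov's theorem show that the exponents also lose nothing for a fixed $G$.

**Proposition 2.** *Fix a continuous $G$ with $G(\alpha)<1$. Let $l\in(0,1)$ and $k=\lfloor lm_1\rfloor$. Then*

$$
\lim_{m\to\infty}-\frac1m\ln\mathbb P(S_m<k)=\lim_{m\to\infty}I(k/m_1,2/m)=I(l,0).
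$$

*Under **(M′)** we also have*

$$
\lim_{m\to\infty}-\frac1m\ln\mathbb P(S_m>k)=\lim_{m\to\infty}J_+(k/m_1,3/m)=J_+(l,0).
$$

*Under **(M)**, let $t_*$ be the positive solution of $\gamma t+(1-\gamma)G(t)=t/\alpha$, so that $G(t_*)$ is the limit of the power. Then $I(l,0)>0$ for $l<G(t_*)$, and $J_+(l,0)>0$ for $l>G(t_*)$.*

**Proof.** Consider triples $(A_i,B_i,t_i)$ of bounded cost that satisfy (4) with parameters $(l_i,\delta_i)\to(l,0)$. Along a subsequence the laws converge weakly and the points converge, to a triple $(A,B,t)$. Relative entropy is lower semicontinuous, so the cost of this triple is at most the lower limit of the costs. In particular, $A$ and $B$ are continuous, the c.d.f.s converge uniformly, and (4) passes to the limit.

Thus $I$ is lower semicontinuous at $(l,0)$, and the infimum $I(l,0)$ is attained when finite. The same holds for $J_+$, which minimizes a lower semicontinuous function over a compact set. In view of Theorems 2 and 3, the limits will follow once we bound the two probabilities from below.

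Let $(A,B,t)$ satisfy (4) with $\delta=0$ and have finite cost. We may assume $0<t\le\alpha$: first increase $t$ until $B(t)=l$, and then replace it by $\min\{t,\alpha\}$. For $\eta\in(0,1)$ put

$$
A_\eta=(1-\eta)A+\eta F_\alpha,\qquad B_\eta=(1-\eta)B+\eta G_\alpha,
$$

where $F_\alpha$ and $G_\alpha$ are $F$ and $G$ conditioned on $(\alpha,1]$. Then $B_\eta(t)<l$, and $\gamma A_\eta(u)+(1-\gamma)B_\eta(u)\le u/\alpha-\eta t/\alpha$ on $[t,\alpha]$.

Let $\mathbb Q$ be the model with laws $A_\eta$ and $B_\eta$. The Glivenko–Cantelli theorem gives $\mathbb Q(S_m<k)\to1$. For every event $E$,

$$
\mathbb Q(E)\ln\frac1{\mathbb P(E)}\le D(\mathbb Q\|\mathbb P)+\ln2.
$$

Therefore

$$
\limsup_{m\to\infty}-\frac1m\ln\mathbb P(S_m<k)\le\gamma D(A_\eta\|F)+(1-\gamma)D(B_\eta\|G).
$$

By convexity, the right-hand side is at most the cost of $(A,B)$ plus $O(\eta)$. Letting $\eta\downarrow0$ and minimizing proves the first assertion.

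For the second, let $t\in[0,1]$ and $v=(t/\alpha-(1-\gamma)l)/\gamma$. Then

$$
\mathbb P(S_m>k)\ge\mathbb P(N_1(t)>lm_1)\,\mathbb P(N_0(t)\ge vm_0).
$$

By the usual binomial tail asymptotics, the right-hand side decays at the rate $(1-\gamma)d_+(l,G(t))+\gamma d_+(v,t)$. It remains to minimize over $t$.

Finally, assume **(M)**. If $I(l,0)=0$, then $(F,G,t)$ satisfies (4) for some $t$. This forces $t\ge t_*$, and so $l\ge G(t_*)$. If $J_+(l,0)=0$, then some $t$ satisfies $l\le G(t)$ and $t/\alpha\le\gamma t+(1-\gamma)l$. This forces $t\le t_*$, and so $l\le G(t_*)$. $\square$

### 2.7. Dependent Blocks and Unequal Alternatives

Palejev and Savov leave dependence for future work and note that a detailed dependence structure is hard to estimate. The next bound needs only one additional parameter.

**Theorem 5.** *Suppose that the $p$-values are divided into mutually independent blocks of size at most $\nu$, each containing only null or only alternative $p$-values. The dependence within a block is arbitrary. Let the null $p$-values be uniform, and let the alternative ones have continuous c.d.f.s with average $G$. If $1\le k<m_1$, $\rho>0$ and*

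$$
\rho^2\le\frac{2m}{\nu}\,J_-\Big(\frac{k+2\nu}{m_1},\frac{4\nu}m\Big),
$$

*then $\mathbb P(S_m<k)\le\Psi(\rho)$.*

**Proof.** Let $W$ be a sum of $n$ indicators with average success probability $p$, divided into independent blocks of size at most $\nu$. Hölder's inequality within the blocks and concavity of the logarithm give

$$
\ln\mathbb Ee^{\theta W}\le\frac n\nu\ln(1-p+pe^{\nu\theta}).
$$

Applying Proposition A1 to the block sums, we obtain

$$
\mathbb P(W\le x)\le T\Big(\frac n\nu\, d_-\Big(\frac{x+2\nu}n,p\Big)\Big).
$$

Consequently $\mathbb P(Y_k\ge t)\le\mathbb P(N_1(t)\le k)\le T(L(t))$ and $h(t):=\mathbb P(N_0(t)\le bt-k)\le T(K(t))$, where

$$
L(t)=\frac{m_1}\nu d_-\Big(\frac{k+2\nu}{m_1},G(t)\Big),\qquad K(t)=\frac{m_0}\nu d_-\Big(\frac{bt-k+2\nu}{m_0},t\Big).
$$

By assumption, $L+K\ge\rho^2/2$. Taking $u=Y_k$ in (2) and using the independence of the two groups, we get $\mathbb P(S_m<k)\le\mathbb Eh(Y_k)$. Lemma 1 and (7) finish the proof. $\square$

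## 3. Workflow

Suppose that the tests are independent and that $m$, $\gamma$, $\alpha$, $G$ and a target power $l$ are given. A guarantee is obtained as follows.

1. Set $k=\lceil lm_1\rceil$. We assume that $3\le k<m_1$.
2. Compute
$$
c=\min_{\frac{k-2}{b}\le t\le\frac{k-2}{b-m_0}}\left\{m_1d_-\Big(\frac k{m_1},G(t)\Big)+m_0d_-\Big(\frac{bt-k+2}{m_0},t\Big)\right\}.
$$
3. If $c>0$, put $\rho=\sqrt{2c}$ and report $\mathbb P(S_m/m_1\ge l)\ge1-\Psi(\rho)$.

To the left of the interval in step 2 the second term is infinite. From its right endpoint onwards the second term vanishes and the first is non-decreasing. Thus $c=mJ_-(k/m_1,2/m)$, and step 3 follows from Remark 2. A value $\rho\ge2.06$ guarantees the target with probability at least $95\%$, and $\rho\ge2.71$ gives at least $99\%$.

## 4. Results

Table 1 applies the workflow to two examples from [7] in which $G$ has a closed form. The alternative is the Beta distribution $B(a,2)$, so that $G(t)=t^a(1+a-at)$. The simulated probabilities and the earlier bounds are taken from Tables 2 and 3 of [7]. Our entries are approximate evaluations, with the minimum in step 2 located by a local quadratic expansion. They play no part in the proofs.

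**Table 1.** Lower bounds for $\mathbb P(S_m/m_1\ge l)$ when $m=20{,}000$, $m_1=2000$ and $\alpha=0.05$.

| Alternative | Target $l$ | Bound of [7] | $\rho$ | $1-\Psi(\rho)$ | Simulated in [7] |
|---|---|---|---|---|---|
| $B(0.25,2)$ | 0.19 | 0.779 | 3.46 | 0.999 | 1.000 |
| | 0.20 | 0.434 | 2.66 | 0.988 | 0.997 |
| | 0.21 | 0.000 | 1.86 | 0.924 | 0.972 |
| | 0.22 | 0.000 | 1.07 | 0.715 | 0.868 |
| | 0.23 | 0.000 | 0.27 | 0.365 | 0.626 |
| $B(0.1,2)$ | 0.58 | 0.786 | 3.27 | 0.998 | 1.000 |
| | 0.59 | 0.521 | 2.45 | 0.980 | 0.994 |
| | 0.60 | 0.189 | 1.64 | 0.883 | 0.953 |
| | 0.61 | 0.000 | 0.82 | 0.614 | 0.803 |

Most of the remaining gap comes from the term $\frac14e^{-\rho^2/2}$. By Theorem 4, no bound that depends only on $\rho$ and holds for all alternatives can omit this term.

## 5. Discussion

### 5.1. Related Work

The closest work is [7], from which we take the model, the question and condition **(M)**. The limiting behavior of the procedure was studied by Genovese and Wasserman [2] and by Ferreira and Zwinderman [3]. Chi [4] proved a law of the iterated logarithm, and Neuvial [5] proved central limit theorems. Izmirlian [6] approximated the probability considered here, which he calls the $\lambda$-power, by a normal law.

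Exact finite-sample formulas and recursions were developed by Roquain and Villers [13] and by von Schroeder and Dickhaus [14]. They evaluate probabilities in a specified model, whereas (1) is one inequality for all the models considered here. Exponential estimates for the threshold also appear as tools in the risk analyses of [15,16]. For asymptotic results under dependence we refer to [17,18].

Several of the probabilistic ideas come from elsewhere. Comparing a tail with the normal tail at the square root of twice an entropy goes back to [8,9], and Harremoës [19] developed it for other exponential families. Gaussian corrections to Chernoff-type bounds for bounded summands were studied by Talagrand [20] and by Fan, Grama and Liu [21]. Stochastic domination of one-sided binomial entropies is used by Agrawal [22]. The function $\Psi$ is a chi-bar-square tail, familiar from one-sided testing [23]. Our contribution is to show that this tail bounds the loss of power at every $m$, with the exact exponent, and that it is the least function that does so.

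### 5.2. Scope and Limitations

The optimality in Theorem 4 is a worst-case statement. For a particular smooth $G$ and a target close to the limit, (1) can be conservative, as Table 1 shows. Proposition 2 shows that no valid bound has a better exponential rate, but we do not claim a numerical improvement over [7] for every finite set of parameters. The slacks $2/m$ and $3/m$ have not been optimized.

Two questions remain open. One is the exact supremum in Theorem 4(ii). The other is whether Theorem 5 holds with $I$ in place of $J_-$, and for blocks that contain both true and false nulls. As in [7], an application requires $\gamma$ and $G$ to be specified or estimated beforehand.

## Appendix A. An Auxiliary Tail Estimate

The proof below adapts the method of [8,9] from binomial variables to bounded summands. As in those papers, we differentiate along an exponential family and show that the difference of two derivatives changes sign at most once. We include the estimate as a tool and do not seek the best shift.

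**Proposition A1.** *Let $W=\xi_1+\dots+\xi_n$, where the $\xi_i$ are independent and each takes values in an interval of length $\nu$. Let $\Lambda(\theta)=\ln\mathbb Ee^{\theta W}$. Then, for every real $x$,*

$$
\mathbb P(W\le x-2\nu)\le T\Big(\sup_{\theta\le0}\{\theta x-\Lambda(\theta)\}\Big).
$$

**Proof.** After scaling and a change of sign, we may take $\nu=1$ and prove that

$$
\mathbb P(W\ge x+2)\le T\Big(\sup_{\theta\ge0}\{\theta x-\Lambda(\theta)\}\Big).
$$

This is trivial unless $\mathbb EW<x\le\operatorname{ess\,sup}W-2$. In that case $\Lambda'(\theta_0)=x$ for some $\theta_0>0$. Let $\mathbb P_\theta$ have density $e^{\theta W-\Lambda(\theta)}$, and define

$$
V(\theta)=\Lambda(\theta)-\Lambda(\theta_0)-(\theta-\theta_0)x,\qquad w(\theta)=\operatorname{sgn}(\theta-\theta_0)\sqrt{2V(\theta)},
$$

$$
f(\theta)=\mathbb P_\theta(W\ge x+2),\qquad g(\theta)=\Phi(w(\theta)).
$$

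The supremum above equals $V(0)>0$, so the claim is that $f(0)\le g(0)$. Since $V$ is analytic and $V''>0$, the function $w$ is smooth, with $w'>0$. Moreover,

$$
\frac{f'(\theta)}{g'(\theta)}=\sqrt{2\pi}\,\frac{e^{V(\theta)-\theta}f'(\theta)}{e^{-\theta}w'(\theta)}.
\tag{A1}
$$

We first show that the denominator is non-increasing. Under $\mathbb P_\theta$ the summands are independent, and the absolute third central moment of each is at most its variance. Hence $|V'''|\le V''$. The function $2VV''-(V')^2$ vanishes at $\theta_0$ and has derivative $2VV'''$. As $V$ increases away from $\theta_0$, integration gives $|2VV''-(V')^2|\le2V|V'|$. Therefore, for $\theta\ne\theta_0$,

$$
\left|\frac{w''}{w'}\right|=\left|\frac{2VV''-(V')^2}{2VV'}\right|\le1,
$$

and so $e^{-\theta}w'(\theta)$ is non-increasing.

We next show that the numerator is nonnegative and non-decreasing. Let $\xi_i'$ be an independent copy of $\xi_i$, let $\Lambda_i(\theta)=\ln\mathbb Ee^{\theta\xi_i}$, and put

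$$
E_i=\{W-\xi_i+\xi_i'<x+2\le W\}.
$$

We have $f'(\theta)=\sum_i\operatorname{Cov}_\theta(\xi_i,\mathbb I_{\{W\ge x+2\}})$. With $\xi_i'$ tilted in the same way as $\xi_i$, the $i$-th covariance is the mean of $(\xi_i-\xi_i')\mathbb I_{\{W\ge x+2\}}$. The part on which also $W-\xi_i+\xi_i'\ge x+2$ vanishes, by exchanging $\xi_i$ and $\xi_i'$. Returning to the untilted law, we find that

$$
e^{V(\theta)-\theta}f'(\theta)=e^{V(0)}\sum_i\mathbb E\Big[(\xi_i-\xi_i')\,\mathbb I_{E_i}\,e^{\theta(W-x-1+\xi_i')-\Lambda_i(\theta)}\Big].
$$

On $E_i$ we have $\xi_i>\xi_i'$. There the derivative of the exponent in $\theta$ is

$$
(W-x-1)+(\xi_i'-\Lambda_i'(\theta))\ge1-1=0,
$$

because the tilted mean $\Lambda_i'(\theta)$ lies in the same unit interval as $\xi_i'$. This proves the assertion about the numerator.

By (A1), $f'/g'$ is non-decreasing. So $f-g$ is first non-increasing and then non-decreasing, where either stretch may be empty. As $\theta\to-\infty$, both $f$ and $g$ tend to $0$. As $\theta\to\infty$, $g$ tends to $1$, while $f\le1$. It follows that $f\le g$ everywhere. $\square$
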